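# An Exact Sampler for Well-Conditioned Normal Distributions, with a Proof that Exactness Doubles the Matrix-Vector Cost in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate direction sampler draws exactly from $N(\mathbf 0,A^{-1})$ in dimension $n$ using $n$ iterations and a few stored vectors, provided the eigenvalues of $A$ are distinct. Later polynomial samplers use far fewer products with $A$, but are approximate.

We give an exact sampler for every $A$ whose eigenvalues lie in a known interval $[1,\kappa]$, $\kappa\ge2$. It stores a constant number of vectors, allows repeated eigenvalues, and uses $(\log n+O(\log\log n))/(2\theta)$ products in expectation, where $\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. When $\kappa=n^{o(1)}$, no exact sampler has a smaller leading constant, whatever its storage or adaptivity.

In the same range of $\kappa$ we find the leading term of the optimal expected cost at all total variation errors bounded away from one. Error $1/n$ costs asymptotically half as much as an exact sample, and errors $\exp(-n^b)$, $0<b\le 1$, interpolate linearly between the two costs. The results extend to any fixed, known compact spectral set that contains an interval. Exact arithmetic is assumed throughout.

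# Chapter 1. Introduction

In many problems of spatial statistics and Bayesian inversion, the precision matrix $A\in\mathbb R^{n\times n}$ of a Gaussian distribution is available only as a routine that multiplies a vector by $A$. The cost of sampling is then measured by the number of these products and the number of vectors stored.

The conjugate direction (CD) sampler of Fox (2008) works in this setting. It performs $n$ iterations with one product each, keeps a constant number of vectors, and returns an exact sample from $\pi=N(\mathbf 0,A^{-1})$. It breaks down if $A$ has a repeated eigenvalue, and it needs all $n$ iterations however well conditioned $A$ is.

This article asks how many products an exact sample really needs. We construct a sampler with the same order of storage as CD and prove a matching lower bound, including the leading constant, for condition numbers $n^{o(1)}$.

## 1.1 Sampling by matrix-vector products

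Suppose that bounds on the spectrum are known, and scale so that $I\preceq A\preceq\kappa I$. Write
$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ \ge\ \frac2{\sqrt\kappa}.$$
Errors are measured in total variation. The closest earlier results are the following.

- Parker and Fox (2012) analyse the approximate sample obtained by stopping a conjugate gradient sampler early. Fox and Parker (2017) accelerate Gibbs samplers with Chebyshev polynomials, and show that the covariance converges with the square of the solver's convergence factor.

- Chewi et al. (2023) reach error $\varepsilon$ with $O(\min\{n,\sqrt\kappa\log(n/\varepsilon)\})$ products. They prove a lower bound of order $\sqrt\kappa\log n$ at small constant error when $\kappa\le n^{1/5-\delta}$.

- Zhou and Suzuki (2026) show that, for $\kappa\ge4$ and $0<\varepsilon\le1/16$, a fixed budget must be at least $\frac1{256}\min\{n,\sqrt\kappa\log(1+n/(\sqrt\kappa\,\varepsilon))\}$ products. An exact sampler with a fixed budget therefore cannot improve on the order of CD. For this reason we count products in expectation.

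- Dogariu (2026) finds a sharp threshold of $(\log n)/(4\theta)$ parallel rounds at constant error, for $\kappa=n^{o(1)}$. At fixed $\kappa$, two products per round suffice with any larger constant, and polynomially many are needed with any smaller one.

These results do not determine the expected cost of an exact sample, or whether it differs from that of an approximate one.

## 1.2 The result

**Definition 1.2.1** A *sampler* is a measurable randomized procedure that chooses vectors $\mathbf v$ adaptively, receives $A\mathbf v$, and stops almost surely with an output in $\mathbb R^n$. Let $T$ be the number of products it uses. It has *error $\varepsilon$* if, for every symmetric $A$ with spectrum in $[1,\kappa]$, its output law is within $\varepsilon$ of $N(\mathbf 0,A^{-1})$. Let $Q(n,\kappa,\varepsilon)$ be the infimum of $\sup_A\mathbb E\,T$ over such samplers.

Put
$$\ell=\min\{n,\ \log(e/\varepsilon)\},\qquad\text{with }\ell=n\text{ when }\varepsilon=0 .$$

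**Theorem 1.2.1** There is an absolute constant $C$ such that, for all $n\ge3$, $\kappa\ge2$ and $0\le\varepsilon<1$,
$$-\,C\,\frac{\log(\kappa\log n)}{\theta}\ \le\ Q(n,\kappa,\varepsilon)-(1-\varepsilon)\frac{\log(n\ell)}{4\theta}\ \le\ C\,\frac{\log(2\log n)}{\theta}.$$
The upper bound is attained by an explicit sampler that stores $O(1)$ vectors.

**Corollary 1.2.1** Let $n\to\infty$ with $2\le\kappa=n^{o(1)}$. For fixed $a>0$ and $0<b\le1$,
$$Q(n,\kappa,0)\sim\frac{\log n}{2\theta},\qquad Q(n,\kappa,n^{-a})\sim\frac{\log n}{4\theta},\qquad Q(n,\kappa,e^{-n^b})\sim(1+b)\frac{\log n}{4\theta}.$$

The constant $1/(4\theta)$ at moderate accuracy is the one Dogariu found for rounds. The new content is the constant for exact sampling, its separation from the approximate constant by a factor of two, and the transition between them.

Chapter 2 proves the upper bound and Chapter 3 the lower bound. Chapter 4 treats clustered spectra.

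# Chapter 2. The Sampling Algorithm

The algorithm usually returns the output of a short linear recurrence. With small probability it samples instead from the mass that the recurrence misses. This way of making a sampler exact appears, for example, in Göbel et al. (2024). Here the missing mass depends on an unknown determinant, and it must be sampled cheaply enough to leave the leading constant unchanged.

We assume exact real arithmetic, including elementary functions, comparisons, and uniform and normal random numbers. A distribution and its density are denoted by the same letter.

## 2.1 A two-vector recurrence

**Definition 2.1.1** A *base sampler* of order $k\ge1$ and tolerance $\eta\in(0,1/4]$ uses $k$ products and $O(1)$ vectors to draw from
$$\nu=N\big(\mathbf 0,\,A^{-1}(I-E)\big).$$
Here $E$ is a polynomial in $A$ that satisfies $0\preceq E\preceq\eta I$ for every admissible $A$, and that can be applied to a vector with $O(k)$ products and $O(1)$ vectors.

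Set
$$t=e^{-\theta},\qquad c=(1-t)^2,\qquad \sigma^2=\tfrac12c(1-t^2),\qquad \mu(\lambda)=1+t^2-c\lambda .$$
Algorithm 1 is the heavy-ball iteration of Polyak (1964) with noise added and the last two states averaged. It is a form of the BAOAB scheme of Leimkuhler and Matthews (2013), whose stationary position law is known to be exact for Gaussians.

> $\mathbf x=\mathrm{base}(A,k)$
>
> 1. Draw $\mathbf y\sim N(\mathbf 0,I)$ and set $\mathbf y^-\leftarrow\mathbf 0$.
> 2. Repeat $k$ times: draw $\mathbf z\sim N(\mathbf 0,I)$ and set $(\mathbf y,\mathbf y^-)\leftarrow(\mu(A)\mathbf y-t^2\mathbf y^-+\mathbf z,\ \mathbf y)$.
> 3. Return $\sigma(\mathbf y+\mathbf y^-)$.

**Algorithm 1:** A base sampler for spectra in $[1,\kappa]$.

Define polynomials by $u_{-1}=0$, $u_0=1$ and $u_{j+1}=\mu u_j-t^2u_{j-1}$. The output is $\sigma\sum_{j=0}^k(u_j+u_{j-1})(A)\,\mathbf z_{k-j}$ with independent standard normal vectors $\mathbf z_j$. Its covariance is therefore $A^{-1}(I-e_k(A))$, where
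$$e_k(\lambda)=1-\sigma^2\lambda\sum_{j=0}^k(u_j+u_{j-1})^2 .$$

**Lemma 2.1.1** We have
$$e_k=u_{k+1}^2+(1-t^2-\mu)\,u_{k+1}u_k+(t^4+\sigma^2\lambda)\,u_k^2,\tag{2.1}$$
and $0\le e_k\le25(1+\theta k)^2e^{-2\theta k}$ on $[1,\kappa]$.

*Proof.* Call the right side of (2.1) $H_k$, so that $H_{-1}=1$. Substitute the recurrence for $u_{j+1}$ in $H_j$, and use $2\sigma^2\lambda=1-t^4-(1-t^2)\mu$. This gives $H_{j-1}-H_j=\sigma^2\lambda(u_j+u_{j-1})^2$. Summing proves (2.1).

Since $c\kappa=(1+t)^2$, for $\lambda\in[1,\kappa]$ we may write $\mu=2t\cos\psi$ with $\psi\in[0,\pi]$. Then $u_j=t^j\sin((j+1)\psi)/\sin\psi$, with limits taken at the endpoints. Hence $H_j\to0$ and
$$e_k=\sigma^2\lambda\sum_{j>k}(u_j+u_{j-1})^2\ge0 .$$
Moreover,
$$u_j+u_{j-1}=t^{j-1}\left[t\,\frac{\sin((j+\frac12)\psi)}{\sin(\psi/2)}+(1-t)\frac{\sin j\psi}{\sin\psi}\right].$$
From $c\lambda=(1-t)^2+4t\sin^2(\psi/2)$ we see that $\sqrt{c\lambda}$ is at most $1-t+2\sin(\psi/2)$, and also at most $2$. Use the first bound on the first term and the second bound on the second term to obtain
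$$\sqrt{c\lambda}\,|u_j+u_{j-1}|\le t^{j-1}\big(3+4(1-t)j\big).$$
Thus
$$e_k\le\frac{t^{2k}}2\sum_{i\ge1}(1-t^2)t^{2i-2}\big(3+4(1-t)(k+i)\big)^2 .$$
The weights $(1-t^2)t^{2i-2}$ sum to one and have second moment $(1+t^2)/(1-t^2)^2\le(1-t)^{-2}$. Minkowski's inequality and $1-t\le\theta$ give $e_k\le\frac12t^{2k}(7+4\theta k)^2$, which implies the stated bound. ∎

**Corollary 2.1.1** For $0<\eta\le1/4$, Algorithm 1 is a base sampler of tolerance $\eta$ when its order is
$$k(\eta)=\left\lceil\frac{\log(1/\eta)+2\log\log(1/\eta)+10}{2\theta}\right\rceil .$$

*Proof.* Equation (2.1) shows how to apply $E=e_k(A)$. Put $b=\log(1/\eta)$ and $x=b/2+\log b+5$, so that $\theta k(\eta)\ge x$ and $1+x\le6b$. The bound in Lemma 2.1.1 decreases with $\theta k$, so it is at most $900e^{-10}\eta<\eta$. ∎

## 2.2 Exact acceptance decisions

Fix any base sampler and write
$$D=E(I-E)^{-1},\qquad \eta'=\frac{\eta}{1-\eta}.$$
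Then $0\preceq D\preceq\eta'I$, and $\nu$ has precision matrix $A(I+D)$. Hence
$$\frac{\nu(\mathbf x)}{\pi(\mathbf x)}=\det(I-E)^{-1/2}\exp\left\{-\tfrac12\mathbf x^{\mathrm T}AD\mathbf x\right\}.\tag{2.2}$$
The quadratic form involves an inverse, but acceptance decisions need only finitely many terms of its series. This is the series method of Devroye (1986).

**Lemma 2.2.1** Let $\mathbf x$ be given, and let $f:\mathbb R\to[0,1]$ be a known function with known Lipschitz constant $K$. An event of probability $f(\mathbf x^{\mathrm T}AD\mathbf x)$ can be generated with $O(1)$ vectors and an expected $O\big(k(1+K\eta^2\mathbf x^{\mathrm T}A\mathbf x)\big)$ products.

*Proof.* At stage $j\ge1$, compute $d_j=\sum_{i=1}^j\mathbf x^{\mathrm T}AE^i\mathbf x$. This takes one further application of $E$. The number $f(d_j)$ is within $r_j=2K\eta^{j+1}\mathbf x^{\mathrm T}A\mathbf x$ of the required probability.

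Draw one uniform variable $V$ on $[0,1]$, and stop as soon as $|V-f(d_j)|>r_j$. At that point it is known whether $V<f(\mathbf x^{\mathrm T}AD\mathbf x)$. The probability of continuing past stage $j$ is at most $2r_j$, and these bounds form a geometric series. ∎

In the rejection samplers below, trials are independent and identically distributed. The expected total cost is the expected cost of one trial divided by the acceptance probability.

**Lemma 2.2.2** If $n\eta\le1$, an exact sample from $\pi$ can be drawn with $O(1)$ vectors and an expected $O(k)$ products.

*Proof.* Propose $\mathbf x=\mathbf x_0/\sqrt{1-\eta}$ with $\mathbf x_0\sim\nu$. The proposal has precision $(1-\eta)A(I+D)\preceq A$. Accept it with probability
$$\exp\left\{-\tfrac12\mathbf x^{\mathrm T}A\big(\eta I-(1-\eta)D\big)\mathbf x\right\}.$$
An accepted vector has law $\pi$. The overall acceptance probability is
$$\det\big((1-\eta)(I+D)\big)^{1/2}\ge(1-\eta)^{n/2}\ge\tfrac12 .$$
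As a function of $\mathbf x^{\mathrm T}AD\mathbf x$, truncated at one, the acceptance probability has Lipschitz constant at most $1/2$. Since $\mathbb E\,\mathbf x^{\mathrm T}A\mathbf x\le4n/3$, Lemma 2.2.1 gives the cost. ∎

## 2.3 The exact sampler

The determinant in (2.2) can be replaced by an auxiliary vector $\mathbf g\sim N(\mathbf 0,I)$. Gaussian probes are also used in the approximate rejection correction of Dogariu (2026). Put
$$\alpha=(1-\eta)^{n/2},\qquad F=\frac{\eta I-E}{1-\eta},\qquad \Psi(\mathbf x,\mathbf g)=\tfrac12\big(\mathbf x^{\mathrm T}AD\mathbf x+\mathbf g^{\mathrm T}F\mathbf g\big).$$

> $\mathbf x=\mathrm{exact}(A)$
>
> 1. With probability $\alpha$, return a draw from the base sampler.
> 2. Otherwise repeat the following until a vector is returned.
>    - Draw $\mathbf x_0\sim\pi$ by Lemma 2.2.2, $\mathbf g_0\sim N(\mathbf 0,I)$ and $S\sim\chi^2_{2n+2}$, independently.
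>    - Set $(\mathbf x,\mathbf g)\leftarrow\sqrt{S/(\mathbf x_0^{\mathrm T}A\mathbf x_0+\mathbf g_0^{\mathrm T}\mathbf g_0)}\,(\mathbf x_0,\mathbf g_0)$.
>    - Return $\mathbf x$ with probability $2(1-e^{-\Psi(\mathbf x,\mathbf g)})/(\eta'S)$, using Lemma 2.2.1.

**Algorithm 2:** The exact sampler, built on a base sampler with $n\eta\le1$.

**Proposition 2.3.1** Algorithm 2 returns $\mathbf x\sim N(\mathbf 0,A^{-1})$. It stores $O(1)$ vectors and uses at most $k(1+O(n\eta))$ products in expectation.

*Proof.* We have
$$\mathbb E\,e^{-\mathbf g^{\mathrm T}F\mathbf g/2}=\det(I+F)^{-1/2}=\alpha\det(I-E)^{-1/2}.$$
Together with (2.2), this gives
$$\pi(\mathbf x)=\alpha\,\nu(\mathbf x)+\pi(\mathbf x)\,\mathbb E_{\mathbf g}\big[1-e^{-\Psi(\mathbf x,\mathbf g)}\big].\tag{2.3}$$

The vector $(A^{1/2}\mathbf x_0,\mathbf g_0)$ is standard normal in $\mathbb R^{2n}$. Step 2 replaces its squared length by a $\chi^2_{2n+2}$ variable. The proposal therefore has density $S/(2n)$ relative to $\pi\otimes N(\mathbf 0,I)$, where $S=\mathbf x^{\mathrm T}A\mathbf x+\mathbf g^{\mathrm T}\mathbf g$.

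Both $D$ and $F$ lie between $0$ and $\eta'I$. Hence $0\le\Psi\le\eta'S/2$, and the acceptance probability lies in $[0,1]$. The factors $S$ cancel, so an accepted $\mathbf x$ has density proportional to the second term of (2.3). That term has mass $1-\alpha$, which proves exactness.

Since $n\eta\le1$, we have $3n\eta/8\le1-\alpha\le n\eta/2$. A trial succeeds with probability $(1-\alpha)/(n\eta')\ge1/4$. After truncation to $[0,1]$, the acceptance function has Lipschitz constant at most $1/(\eta'S)$ in $\mathbf x^{\mathrm T}AD\mathbf x$. Lemmas 2.2.1 and 2.2.2 show that a trial costs an expected $O(k)$ products. Step 2 is entered with probability at most $n\eta/2$, and the bound follows. ∎

Take $\eta=1/(2n\log n)$ and $k=k(\eta)$. The expected cost is then at most
$$k_0=\frac{\log n+O(\log(2\log n))}{2\theta}.\tag{2.4}$$

**Remark 2.3.1** One more product gives $A\mathbf x\sim N(\mathbf 0,A)$, which is the second output of the CD sampler.

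## 2.4 Allowing a small error

If a small error is allowed, the decomposition (2.3) needs to be nonnegative only with high probability. This permits a larger tolerance.

**Proposition 2.4.1** Let $\varepsilon=e^{-L}$ with $\log n\le L\le n$, and set
$$\delta=\frac1{\log n},\qquad s=1+\frac{3L}\delta,\qquad \eta=\frac{\sqrt{L/n}}{4s}.$$
Suppose we have a base sampler of order $k$ and tolerance $\eta$, and an exact sampler that stores $O(1)$ vectors and has expected cost at most $k_0$. Then error $\varepsilon$ is attainable with $O(1)$ vectors and expected cost at most $k+O(\delta(k+k_0))$.

*Proof.* For independent $\mathbf x\sim\pi$ and $\mathbf g\sim N(\mathbf 0,I)$, put
$$Y=\tfrac12\big(\mathbf x^{\mathrm T}AD\mathbf x-\mathbf g^{\mathrm T}E\mathbf g\big),\qquad h=1-e^{-\delta-Y},$$
and let $\tilde h$ be $h$ truncated to $[0,2\delta]$. By (2.2),
$$\pi=e^{-\delta}\nu+\pi\,\mathbb E_{\mathbf g}h,\qquad \mathbb Eh=1-e^{-\delta}.$$
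The sampler returns a draw from $\nu$ with probability $e^{-\delta}$. Otherwise it proposes pairs $(\mathbf x,\mathbf g)$, accepts each with probability $\tilde h/(2\delta)$, and returns the first accepted $\mathbf x$. The $L^1$ distance of its output density from $\pi$ is at most $|\mathbb Eh-\mathbb E\tilde h|+\mathbb E|h-\tilde h|$. Its error is therefore at most $\zeta=\mathbb E|h-\tilde h|$.

Let $\eta_i\in[0,\eta]$ be the eigenvalues of $E$. For $r=\pm s$,
$$\mathbb Ee^{-rY}=\prod_i\left(1-r(r-1)\frac{\eta_i^2}{1-\eta_i}\right)^{-1/2}\le e^{2ns^2\eta^2}=e^{L/8}.$$
The inequality holds because each subtracted term lies between $0$ and $\frac83s^2\eta^2\le\frac16$.

When $|Y|\le\delta$ we have $h=\tilde h$, and in all cases $|h-\tilde h|\le e^{|Y|}$. Hence
$$\zeta\le e^{-(s-1)\delta}\,\mathbb Ee^{s|Y|}\le2e^{L/8-3L}\le\varepsilon/3 .$$

Since $\varepsilon\le1/n\le\delta/2$, we get $\mathbb E\tilde h\ge\delta/2-\delta/6$. A trial thus succeeds with probability at least $1/6$. Lemma 2.2.1 applies with $K=1/(4\delta)$, and $n\eta^2\le\delta^2$, so a trial costs an expected $O(k+k_0)$ products. Trials are needed with probability at most $\delta$. ∎

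*Proof of the upper bound in Theorem 1.2.1.* If $\varepsilon<e^{-n}$, then $\ell=n$ and (2.4) suffices.

If $e^{-n}\le\varepsilon\le1/n$, use Proposition 2.4.1 and Corollary 2.1.1. Here $L\le\ell$ and
$$\log(1/\eta)=\tfrac12\log(nL)+\log\log n+O(1).$$
In both of these cases $\varepsilon\log(n\ell)=O(1)$, so the factor $1-\varepsilon$ is absorbed in the remainder.

If $\varepsilon>1/n$, return $\mathbf 0$ with probability $\varepsilon-1/n$, and otherwise run the sampler with error $1/n$. The total error is at most $\varepsilon$. The expected cost is at most $(1-\varepsilon+1/n)\big(\log n+O(\log(2\log n))\big)/(4\theta)$, which suffices because $\ell\ge1$. ∎

# Chapter 3. Repeated Eigenvalues and the Lower Bound

As in Chewi et al. (2023), we compare two randomly rotated matrices with the same eigenvalues and different multiplicities. Showing that a sampler cannot distinguish the two would not be enough here. We change the multiplicities by so much that the sampler may well distinguish them.

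Instead, we map typical runs for the first matrix to rare runs for the second, preserving every inner product that the sampler uses. If the sampler often stops early for the first matrix, it then gives too much probability to a rare set of outputs for the second.

Notation introduced in this chapter is local to it. Constants in $O(\cdot)$ are absolute.

Fix $k\ge1$, and put $m=k+1$ and $J=2k+2$. Fix distinct positive numbers $\lambda_1,\dots,\lambda_J$. Let $l_i$ be the Lagrange weights for evaluation at zero, so that
$$\sum_il_iP(\lambda_i)=P(0)\quad\text{whenever }\deg P\le2k+1.$$
Put $H=\sum_i|l_i|\ge1$.

## 3.1 Reduction to inner products

Let $\Lambda$ be diagonal, with eigenvalue $\lambda_i$ repeated $N_i\ge m$ times and $\sum_iN_i=n$. Let $A=U^{\mathrm T}\Lambda U$, where $U$ is Haar distributed on the orthogonal group.

Run a sampler for exactly $k$ products. Add zero queries if it stops sooner, and give it output $\mathbf 0$ if it has not stopped. Write $\mathbf x$ for $U$ times the output.

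The next lemma is a form of the deferred-rotation argument; see Chewi et al. (2023), Shamir (2026), and Zhou and Suzuki (2026, Lemma 4.3). We include a proof because we need to know how the coefficients are chosen.

**Lemma 3.1.1** The joint law of $\mathbf x$ and $1_{T\le k}$ can be generated from independent standard normal vectors $\mathbf z_1,\dots,\mathbf z_m$ and an independent seed $\xi$, by building a list of vectors that ends in $\mathbf x$. Each step appends one of the following:

1. one of the $\mathbf z_j$;
2. a linear combination of earlier entries;
3. $\Lambda$ times an earlier entry.

There are $k$ steps of the third kind. The coefficients are measurable functions of $\xi$ and the inner products of earlier entries. The indicator $1_{T\le k}$ is a measurable function of $\xi$ and the inner products in the list. These functions, and the law of $\xi$, depend on $n$ and the sampler but not on the multiplicities.

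*Proof.* Reveal $U$ only as needed. For a query $\hat{\mathbf v}$, first reveal $\mathbf v=U\hat{\mathbf v}$, and then reveal the reply $U^{\mathrm T}(\Lambda\mathbf v)$. At the end, reveal the image of the output.

Before each of these steps, $U$ is a known isometry from a subspace $\hat{\mathcal L}$ onto a subspace $\mathcal L$, of dimension at most $2k<n$. The next vector to be mapped is determined by the past. By induction and invariance of Haar measure, the restriction of $U$ to $\hat{\mathcal L}^\perp$ is conditionally a uniform isometry onto $\mathcal L^\perp$.

We may therefore generate $U\hat{\mathbf v}$ as follows. Map the component of $\hat{\mathbf v}$ in $\hat{\mathcal L}$ by the known isometry. Send the other component to the vector of equal length pointing along the projection of a fresh $\mathbf z_j$ onto $\mathcal L^\perp$. Generate $U^{\mathrm T}(\Lambda\mathbf v)$ in the same way, with the two spaces exchanged and a fresh normal vector $\hat{\mathbf z}_j$.

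Let $\xi$ consist of the $\hat{\mathbf z}_j$ and the sampler's own randomness. The list consists of the $\mathbf z_j$, the vectors $\mathbf v$ and $\Lambda\mathbf v$, and $\mathbf x$. All projection coefficients and lengths for these vectors can be computed from their inner products, using a pseudoinverse if the entries are dependent. Inductively, all vectors seen or chosen by the sampler are functions of $\xi$ and those inner products. ∎

Each list entry has the form $\sum_jf_j(\Lambda)\mathbf z_j$. Identify it with the vector of polynomials $f=(f_1,\dots,f_m)$ produced by the three operations. Let $Z_i$ be the $N_i\times m$ block of $[\mathbf z_1,\dots,\mathbf z_m]$ belonging to $\lambda_i$, and put $G_i=Z_i^{\mathrm T}Z_i$. The $G_i$ are independent Wishart matrices. The inner product of entries $f$ and $f'$ is
$$\langle f,f'\rangle_G=\sum_if(\lambda_i)^{\mathrm T}G_if'(\lambda_i).$$

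For fixed $\xi$, the procedure thus makes adaptively chosen linear measurements of $G=(G_1,\dots,G_J)$. Call their sequence of values the *record* $\tau(G)$. We extend the procedure to all tuples of symmetric matrices by using a fixed default wherever a rule is undefined. The multiplicities enter only through the law of $G$.

Let $p$ be the polynomial vector of the output, and put
$$p_i=p(\lambda_i),\qquad s_i=\lambda_i\,p_i^{\mathrm T}G_ip_i .$$
Thus $s_i/\lambda_i$ is the squared length of the component of $\mathbf x$ in the $i$th eigenspace. For an exact sample, the $s_i$ would be independent $\chi^2_{N_i}$ variables. A sampler with error $\varepsilon$ therefore satisfies
$$\mathbb E\big[1_{T\le k}\,\varphi(s)\big]\le\mathbb E\,\varphi(\chi^2_{N_1},\dots,\chi^2_{N_J})+\varepsilon\sup\varphi\tag{3.1}$$
for every bounded measurable $\varphi\ge0$ and every choice of multiplicities.

## 3.2 A shift that preserves the record

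A $2\times2$ determinant of polynomials of degree $k$ can have degree $2k$. The determinants that arise from only $k$ products have half that degree.

**Lemma 3.2.1** For any list entries $f,f'$, every minor $f_jf'_{j'}-f_{j'}f'_j$ has degree at most $k$.

*Proof.* We show by induction that all components and all such minors have degree at most the number of multiplications by $\Lambda$ so far. Appending a coordinate vector creates minors that are zero or, up to sign, old components. Appending a linear combination creates linear combinations of old components and of old minors. Appending $\lambda f$ creates $\lambda$ times old components and old minors. ∎

**Lemma 3.2.2** Let $(a_i)$ be a scalar multiple of $(l_i)$, and define
$$\Delta_i=a_i\lambda_i\big(\|p_i\|^2I_m-p_ip_i^{\mathrm T}\big).$$
For fixed $\xi$, the map $\Phi(G)=G+\Delta(\tau(G))$ preserves the record, each $s_i$, and Lebesgue measure on tuples of symmetric matrices.

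*Proof.* For list entries $f,f'$, the Binet–Cauchy identity gives
$$\langle f,f'\rangle_\Delta=\sum_ia_i\lambda_i\sum_{j<j'}\big[(p_jf_{j'}-p_{j'}f_j)(p_jf'_{j'}-p_{j'}f'_j)\big](\lambda_i),$$
where subscripts inside the square brackets denote components of the polynomial vectors. By Lemma 3.2.1, the inner sum is a polynomial of degree at most $2k$. After multiplication by $\lambda$ it has degree at most $2k+1$ and vanishes at zero. Hence $\langle f,f'\rangle_\Delta=0$.

By induction over the measurements, $G+\Delta$ and $G-\Delta$ have the same record as $G$. So $\Phi$ is a measurable bijection that preserves the record, and hence $p$. It preserves $s_i$ because $\Delta_ip_i=0$.

For the last claim, consider more generally an affine space, a finite sequence of adaptive affine measurements, and a shift that is a function of the record and preserves it. We induct on the number of measurements. With no measurements, the shift is a translation. If the first measurement is constant, discard it. Otherwise its level sets are parallel affine spaces, each mapped to itself. The induction hypothesis applies on each level set, and Fubini's theorem completes the step. ∎

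## 3.3 Two facts about Wishart densities

For $v\ge r$, the Wishart density on positive definite $r\times r$ matrices is
$$W_{v,r}(S)=\frac{(\det S)^{(v-r-1)/2}\,e^{-\operatorname{tr}S/2}}{2^{vr/2}\,\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma((v-j)/2)}$$
(Muirhead, 1982, Sec. 3.2). It is invariant under orthogonal conjugation, and $W_{v,1}$ is the $\chi^2_v$ density.

Write an $m\times m$ positive definite matrix in block form, with Schur complement $S$:
$$M=\begin{pmatrix}g&\mathbf b^{\mathrm T}\\ \mathbf b&S+\mathbf b\mathbf b^{\mathrm T}/g\end{pmatrix}.$$
Then $\det M=g\det S$ and $\operatorname{tr}M=g+\operatorname{tr}S+\|\mathbf b\|^2/g$. It follows that
$$W_{v,m}(M)=W_{v,1}(g)\,W_{v-1,m-1}(S)\,(2\pi g)^{-(m-1)/2}e^{-\|\mathbf b\|^2/(2g)}.\tag{3.2}$$

From now on put
$$N=n/J,\qquad\beta=9J/\sqrt n,\qquad\text{so that }N\beta^2=81J .$$

**Lemma 3.3.1** Suppose that $\beta\le1/100$, $1\le r\le J$, $v\in[N/2,2N]$ and $\|S-vI\|\le5\beta N$. Then $S$ is positive definite and
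$$\log W_{v,r}(S)=-\tfrac14r(r+1)\log N+O(J^2).$$

*Proof.* The hypotheses give $r\le v/2$. By Stirling's formula, for $0\le j<r$,
$$\log\Gamma\Big(\frac{v-j}2\Big)=\frac{v-j-1}2\log\frac v2-\frac v2+O(j+1).$$
Substituting in the density gives $\log W_{v,r}(vI)=-\frac14r(r+1)\log v+O(r^2)$.

Write $S=v(I+X)$, where $\|X\|\le10\beta\le1/10$. Then
$$\log\frac{W_{v,r}(S)}{W_{v,r}(vI)}=\frac{v-r-1}2\log\det(I+X)-\frac v2\operatorname{tr}X=O(vr\beta^2+r^2)=O(J^2).$$
Finally, $\log v=\log N+O(1)$. ∎

## 3.4 A bound on early stopping

**Proposition 3.4.1** There are absolute constants $C_1,C_2\ge1$ with the following property. Suppose that
$$\sqrt{n\ell}\ge C_1J^4H .\tag{3.3}$$
If a sampler has error at most $\varepsilon$ on all symmetric matrices with spectrum in $\{\lambda_1,\dots,\lambda_J\}$, then on one such matrix
$$\mathbb E\,T\ge(1-\varepsilon)(k+1)-C_2.$$

*Proof.* Since $\ell\le n$, condition (3.3) gives $n\ge C_1J^4$. Taking $C_1$ large ensures $\beta\le1/100$. Choose multiplicities with $|N_i-N|\le1$. We write $\mathbb P$ for probability in the experiment of Section 3.1 with these multiplicities.

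*Step 1: typical runs.* Let $B=[(1-\beta)N,(1+\beta)N]^J$, and let $\mathcal G$ be the event that
$$T\le k,\qquad s\in B,\qquad \|G_i-NI\|\le\beta N\ \text{ for all }i .$$

The singular values of a $v\times r$ standard normal matrix, $v\ge r$, all lie within $\sqrt r+u$ of $\sqrt v$ except with probability at most $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Thm. II.13). Take $u=\sqrt J$. The singular values of $Z_i/\sqrt N$ are then within $3\sqrt{J/N}=\beta/3$ of one, which implies the condition on $G_i$.

The case $r=1$ shows that $(\chi^2_{N_i})_i\notin B$ with probability at most $2Je^{-J/2}$. Applying (3.1) to the indicator of the complement of $B$, we obtain
$$\mathbb P(T\le k)\le\mathbb P(\mathcal G)+\varepsilon+4Je^{-J/2}.\tag{3.4}$$
We will show that $\mathbb P(\mathcal G)\le e^{-J}$. We may assume that $\mathcal G$ is nonempty.

*Step 2: the second set of multiplicities.* Let $c_0\le1/10$ be a small positive absolute constant, to be fixed in Step 4. Put
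$$h=\frac{c_0\sqrt{n\ell}}J\le c_0N,\qquad \gamma=\frac hH,\qquad a_i=\gamma\,l_i .$$
Then $\sum|a_i|=h$ and $\sum a_i=\gamma$. By (3.3), $\gamma\ge c_0C_1J^3$.

Let $e_i=\lambda_i\|p_i\|^2-1$. On $\mathcal G$, both $s_i/N$ and $s_i/(N(1+e_i))$ lie in $[1-\beta,1+\beta]$. Hence $|e_i|\le3\beta$. The polynomial $\lambda\|p(\lambda)\|^2-1$ has degree at most $2k+1$ and equals $-1$ at zero, so
$$\sum_ia_ie_i=-\gamma .\tag{3.5}$$
Because $\mathcal G$ is nonempty, this forces $\gamma\le3\beta h$.

For $i\ge2$ let $\delta_i$ be a nearest integer to $a_i$, and put $\delta_1=-\sum_{i\ge2}\delta_i$. These integers are deterministic. Using $J\le\beta N$, we have
$$\sum_i|\delta_i-a_i|\le\gamma+J\le2\beta N,\qquad \sum_i|\delta_i|\le h+2\beta N\le N/4 .\tag{3.6}$$
Thus $N_i'=N_i+\delta_i$ are valid multiplicities with sum $n$. Let $w$ and $w'$ be the densities of $G$ for the multiplicities $N_i$ and $N_i'$. Define
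$$R(s)=\prod_iR_i(s_i),\qquad R_i(y)=\frac{W_{N_i',1}(y)}{W_{N_i,1}(y)}=\Big(\frac y2\Big)^{\delta_i/2}\frac{\Gamma(N_i/2)}{\Gamma(N_i'/2)} .$$
This is the likelihood ratio of $s$ for exact samples.

*Step 3: the density of shifted runs.* Fix a point of $\mathcal G$. Write $G_i$ in an orthonormal basis that begins with $p_i/\|p_i\|$, and let $g_i,\mathbf b_i,S_i$ be its blocks as in (3.2). Then $s_i=(1+e_i)g_i$. Adding $\Delta_i$ leaves $g_i$ and $\mathbf b_i$ unchanged. It replaces $S_i$ by $S_i+d_iI$, where $d_i=a_i(1+e_i)$.

Since $S_i^{-1}$ is a principal block of $G_i^{-1}$, we have $\|S_i-NI\|\le\beta N$. By (3.6),
$$|d_i-\delta_i|\le3\beta h+2\beta N\le3\beta N.$$
Lemma 3.3.1 therefore applies to $S_i$ with $v=N_i-1$, and to $S_i+d_iI$ with $v=N_i'-1$. The leading terms cancel, and (3.2) gives
$$\log\frac{w'(\Phi(G))}{w(G)}=\sum_i\log R_i(g_i)+O(J^3)=\log R(s)-\frac12\sum_i\delta_i\log(1+e_i)+O(J^3).$$
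By (3.5) and (3.6),
$$\sum_i\delta_i\log(1+e_i)=\sum_ia_ie_i+O\Big(\beta\sum_i|\delta_i-a_i|+\beta^2\sum_i|\delta_i|\Big)=-\gamma+O(J).$$
Consequently, everywhere on $\mathcal G$,
$$w'(\Phi(G))\ge w(G)\,R(s)\,e^{\gamma/2-O(J^3)} .\tag{3.7}$$

*Step 4: comparison with the target.* Let $\varphi=1_B/R$. Its expectation under independent $\chi^2_{N_i'}$ variables is at most one.

To bound its supremum, apply the mean value theorem to $\log\Gamma$ and use $(\log\Gamma)'(y)=\log y+O(1/y)$. For $s\in B$ this gives
$$|\log R_i(s_i)|=O\big(|\delta_i|(\beta+|\delta_i|/N)\big).$$
Summing and using (3.6),
$$|\log R(s)|=O(h^2/N+N\beta^2)=O(c_0^2\ell+J).$$
None of the implied constants depends on $c_0$ or $C_1$. Fix $c_0$ so small that $\sup\varphi\le e^{\ell+O(J)}$. Since $\varepsilon e^{\ell}\le e$, inequality (3.1) for the multiplicities $N_i'$ yields
$$\mathbb E'\big[1_{T\le k}\,\varphi(s)\big]\le e^{O(J)} .$$

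On the other hand, Lemma 3.2.2 permits the change of variables $G\mapsto\Phi(G)$ for each $\xi$. This leaves $1_{T\le k}$ and $s$ unchanged. By (3.7),
$$\mathbb E'\big[1_{T\le k}\,\varphi(s)\big]=\mathbb E_\xi\int1_{T\le k}\,\varphi(s)\,w'(\Phi(G))\,dG\ \ge\ \mathbb P(\mathcal G)\,e^{\gamma/2-O(J^3)} .$$
Hence $\mathbb P(\mathcal G)\le e^{-\gamma/2+O(J^3)}$. Since $\gamma\ge c_0C_1J^3$, this is at most $e^{-J}$ when $C_1$ is large enough.

Finally, (3.4) gives
$$\mathbb E\,T\ge(k+1)\big(1-\varepsilon-e^{-J}-4Je^{-J/2}\big)\ge(1-\varepsilon)(k+1)-C_2 .$$
This is an average over $U$, so it holds for some $U$. ∎

*Proof of the lower bound in Theorem 1.2.1.* Put $J_*=(\log n)/\theta$ and choose $k$ by
$$k+1=\left\lfloor\frac{\frac12\log(n\ell)-\log\big(C_1(1+J_*)^4\big)}{2\theta}\right\rfloor .\tag{3.8}$$
Since $2/\sqrt\kappa\le\theta<2$,
$$k+1\ge\frac{\log(n\ell)}{4\theta}-O\Big(\frac{\log(\kappa\log n)}\theta\Big).$$
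If $k<1$, the claim follows from $Q\ge0$ after enlarging $C$.

Otherwise let $y(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$, and define $\lambda_i\in[1,\kappa]$ by
$$y(\lambda_i)=\cos\frac{(i-1)\pi}{2k+1},\qquad i=1,\dots,J.$$
The weight $l_i$ has sign $(-1)^{i-1}$. This is also the value at $y(\lambda_i)$ of the Chebyshev polynomial of degree $2k+1$. Since $y(0)=\cosh\theta$, interpolating that polynomial gives
$$H=\cosh((2k+1)\theta)\le e^{J\theta}.$$
By (3.8), $J\le J_*$ and $C_1J^4e^{J\theta}\le\sqrt{n\ell}$. So (3.3) holds, and Proposition 3.4.1 gives the result. ∎

# Chapter 4. Clustered Eigenvalues and Examples

## 4.1 General spectral sets

Clustered eigenvalues are a difficulty for the CD sampler. For Algorithm 2, known clusters reduce the cost.

Fix a compact set $\mathcal E\subset(0,\infty)$ that contains an interval of positive length. Define $Q(n,\mathcal E,\varepsilon)$ as in Definition 1.2.1, with $\mathcal E$ in place of $[1,\kappa]$. Let
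$$r_j=\min_{\deg P\le j,\ P(0)=1}\ \max_{\mathcal E}|P|,\qquad \theta_{\mathcal E}=\lim_{j\to\infty}\frac{\log(1/r_j)}{j}.$$
Since $r_{i+j}\le r_ir_j$, the limit exists and $r_j\ge e^{-j\theta_{\mathcal E}}$. For $\mathcal E=[1,\kappa]$ it equals $\theta$. Comparison with intervals inside and around $\mathcal E$ shows that $0<\theta_{\mathcal E}<\infty$.

**Theorem 4.1.1** For fixed $\mathcal E$ as above, as $n\to\infty$ and uniformly in $0\le\varepsilon<1$,
$$Q(n,\mathcal E,\varepsilon)=(1-\varepsilon)\frac{\log(n\ell)}{4\theta_{\mathcal E}}+o(\log n).$$
The upper bound is attained with $O(1)$ stored vectors and $O_{\mathcal E}(\log n)$ precomputed scalars.

*Proof.* We use the alternation theorem (Cheney, 1966, Ch. 3) for the Haar system $\lambda,\dots,\lambda^j$. It states that the minimizer $P_j$ takes the values $\pm r_j$ with alternating signs at $j+1$ points of $\mathcal E$.

For the lower bound, take these points for $j=2k+1$ as the nodes $\lambda_i$. The weights $l_i$ also alternate in sign, so $1=P_j(0)=r_jH$. Hence $H\le e^{J\theta_{\mathcal E}}$. Choose $k$ by (3.8), with $\theta_{\mathcal E}$ in place of $\theta$, and apply Proposition 3.4.1.

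For the upper bound we construct a base sampler. Let $a=\min\mathcal E$ and $b=\max\mathcal E$. Given $\eta$, take the least $k\ge1$ with $(b/a)r_k^2\le\eta$. Then $k\sim\log(1/\eta)/(2\theta_{\mathcal E})$ as $\eta\to0$. Put
$$V(\lambda)=(1-\lambda/a)P_k(\lambda)^2,\qquad q(\lambda)=\frac{1-V(\lambda)}{(1+\eta)\lambda}.$$
By alternation, $P_k$ has $k$ zeros in $(a,b)$. Thus $V$ is decreasing on $(-\infty,a]$, equals one at zero, and is nonpositive on $[a,\infty)$. It follows that $q$ is a polynomial of degree $2k$ that is nonnegative on $\mathbb R$. So $q=q_1^2+q_2^2$ for real polynomials $q_1,q_2$ of degree at most $k$. Dogariu (2026) uses such a representation for an interval.

For independent standard normal $\mathbf z_1,\mathbf z_2$, the vector $q_1(A)\mathbf z_1+q_2(A)\mathbf z_2$ has covariance $q(A)$. Horner's rule with vector coefficients evaluates it using $k$ products in total. On $\mathcal E$ we have $-\eta\le V\le0$, and therefore
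$$1-\lambda q=\frac{\eta+V}{1+\eta}\in[0,\eta].$$
This is a base sampler of order $k$ and tolerance $\eta$.

Propositions 2.3.1 and 2.4.1 hold for any base sampler. The tolerances used in Chapter 2 tend to zero uniformly in $\varepsilon$, so the three cases at the end of Section 2.4 give the upper bound. ∎

## 4.2 Two examples

Both examples are evaluations of the bounds above.

**Example 4.2.1 (One interval)** Let $n=10^6$ and $\kappa=100$, so that $\theta=\log(11/9)$. By Lemma 2.1.1, order $k=70$ gives tolerance $\eta=4\times10^{-9}$. Algorithm 2 is exact, and with probability at least $0.998$ it finishes after 70 products. The CD sampler needs $10^6$ iterations.

**Example 4.2.2 (Two clusters)** Let $\mathcal E=[1,2]\cup[\kappa-1,\kappa]$ with $\kappa>3$ fixed. The quadratic $\lambda(\kappa+1-\lambda)/\kappa$ vanishes at zero and maps $\mathcal E$ into $[1,2]$. Composing it with the optimal polynomials for $[1,2]$ gives $\theta_{\mathcal E}\ge\log(1+\sqrt2)$. For $n$ sufficiently large in terms of $\kappa$, an exact sample therefore costs at most $0.57\log n$ products in expectation.

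## 4.3 A concluding note

Unlike the CD sampler, Algorithm 2 needs bounds on the spectrum and has a random running time. Its cost bound holds for every $\kappa\ge2$, and is $o(n)$ when $\sqrt\kappa\log n=o(n)$. The lower bound matches its leading constant only when $\kappa=n^{o(1)}$. We have not determined the constant when $\kappa$ is a power of $n$, nor analysed the effect of rounding errors.

# References

E. Ward Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

Sinho Chewi, Jaume de Dios Pont, Jerry Li, Chen Lu, and Shyam Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

Luc Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

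Evan Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

Colin Fox. A conjugate direction sampler for normal distributions, with a few computed examples. Electronics Technical Report 2008-1, University of Otago, 2008.

Colin Fox and Albert Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 23(4B):3711–3743, 2017.

Andreas Göbel, Jingcheng Liu, Pasin Manurangsi, and Marcus Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

Benedict Leimkuhler and Charles Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Applied Mathematics Research eXpress*, 2013(1):34–56, 2013.

Robb J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Albert Parker and Colin Fox. Sampling Gaussian distributions in Krylov spaces with conjugate gradients. *SIAM Journal on Scientific Computing*, 34(3):B312–B334, 2012.

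Boris T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

Ohad Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

Huanjian Zhou and Taiji Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
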